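# A Short Proof of the Classification of Spanning Tree Problems with a Linear and a Non-Linear Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

Dell'Amico and Maffioli classified 56 problems in which a spanning tree must optimize a convex combination of a linear function and a non-linear one: 24 are polynomial and 32 are NP-complete. We give a simpler proof of the whole classification. Two elementary constructions yield all 32 hardness results, in the strong sense and for each fixed choice of the coefficients. One exchange of minima yields 20 of the polynomial cases. The other four follow, as in the original proof, from weighted matroid intersection.

## 1 Foreword

Adding a linear cost to a non-linear spanning tree objective can turn an easy problem into a hard one. Dell'Amico and Maffioli [6] determined when this happens for fourteen objectives, in both directions of optimization, with non-negative and with arbitrary integer weights. Their proof treats the objectives in separate groups, and it takes 18 of the hardness results from earlier work, that of Camerini, Galbiati and Maffioli [2, 3, 4].

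The most delicate part of [6] concerns five minimization problems on flows and paths. It consists of four transformations from Exact Cover by 3-Sets. Three of them force a normal form on the optimal tree by means of large weights, and then study a linear or a concave program in two variables. We replace all four with one transformation from Independent Set, which needs neither the normal form nor the auxiliary programs. It is enough to count, in an arbitrary tree, the children and grandchildren of one vertex. The remaining hardness results, including those quoted in [6], come from one Hamiltonian path construction.

Several ingredients are borrowed. The graph of Section 4 adapts that of [6, Theorems 4.1 and 4.2]; what differs is the source problem, the weights and the analysis. The graph of Section 5 is that of [6, Theorem 3.3], and the use of Hamiltonian paths for such objectives is standard. Lemma 3.1 gives a common form to the enumeration arguments of [6]; for bottleneck objectives see also [1]. Section 6 is the argument of [6], with no simplification claimed. Related trade-offs between the cost of a tree and its distances are studied in [5, 10, 12].

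We use only the NP-completeness of the two source problems, the greedy algorithm for minimum spanning trees, and weighted matroid intersection. Section 2 states the classification, and Sections 3 to 6 prove it. An appendix explains why matroid intersection is the natural tool for the cumulative function. The appendix of [6], on polymatroids, is not part of the classification and is not considered here.

## 2 Notation, problems and objectives

Given an objective $z$, a relation $\Delta\in\{\le,\ge\}$ and a set $W\in\{\mathbb N,\mathbb Z\}$, with $0\in\mathbb N$, problem $\langle z,\Delta,W\rangle$ is the following.

**Input:**

- a connected graph $G=(V,E)$ with $n\ge2$ vertices, and a root $\rho\in V$;
- two weightings $w_1,w_2:E\to W$;
- rationals $t$ and $\lambda$, with $0<\lambda<1$.

**Output:** YES if some spanning tree $T$ satisfies
$$f(T):=\lambda w_1(T)+(1-\lambda)z(T)\ \ \Delta\ \ t;$$
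NO, otherwise.

Here $w(S)=\sum_{e\in S}w(e)$. We write $\sigma(v)$ for the set of edges of $G$ at $v$, and $\pi(u,v)$ for the path of $T$ between $u$ and $v$. If deleting $e$ from $T$ separates $d$ vertices from $\rho$, then $e$ has *rooted flow* $d_e=d$ and *flow* $d_e(n-d_e)$. A *leaf edge* is an edge of $T$ incident to a leaf. Table 1 lists the objectives. As in [6, Section 3], the two leaf objectives range over leaf edges only.

**Table 1: The objectives**

| Name | Acronym | $z(T)$ |
|---|---|---|
| MINARC, MAXARC | ma, Ma | min, max of $w_2(e)$ over $e\in T$ |
| MINLEAF, MAXLEAF | ml, Ml | min, max of $w_2(e)$ over leaf edges |
| MINFLOW | mf | $\min_{e\in T}w_2(e)\,d_e(n-d_e)$ |
| MINROOTEDFLOW | mrf | $\min_{e\in T}w_2(e)\,d_e$ |
| SUMROOTEDFLOW | Σrf | $\sum_{e\in T}w_2(e)\,d_e=\sum_{v}w_2(\pi(\rho,v))$ |
| MINPATH, MAXPATH | mp, Mp | min, max of $w_2(\pi(u,v))$ over $u\ne v$ |
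| MINROOTEDPATH | mrp | $\min_{v\ne\rho}w_2(\pi(\rho,v))$ |
| MAXROOTEDPATH | Mrp | $\max_{v}w_2(\pi(\rho,v))$ |
| MINVALENCE, MAXVALENCE | mv, Mv | min, max of $w_2(T\cap\sigma(v))$ over $v\in V$ |
| CUMULATIVE | Cum | $\sum_{e\in T}w_2(e)\,p_{\phi(e)}$ |

For CUMULATIVE the input also contains penalties $p_1,\dots,p_q$, with $q\ge n-1$. A solution is then a tree $T$ together with an injection $\phi:T\to\{1,\dots,q\}$.

The result to be proved is Table 3 of [6]. In Table 2, "∗" means polynomial, "!" means NP-complete, and the number is the section containing the proof.

**Table 2: The classification**

| Objective | $\le,\mathbb N$ | $\ge,\mathbb N$ | $\le,\mathbb Z$ | $\ge,\mathbb Z$ |
|---|---|---|---|---|
| ma, Ma | ∗ 3 | ∗ 3 | ∗ 3 | ∗ 3 |
| ml, mv | ∗ 3 | ! 5 | ∗ 3 | ! 5 |
| Ml, Mv | ! 5 | ∗ 3 | ! 5 | ∗ 3 |
| mf, mrf, Σrf, Mp, Mrp | ! 4 | ! 5 | ! 4 | ! 5 |
| mp, mrp | ∗ 3 | ∗ 3 | ! 5 | ! 4 |
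| Cum | ∗ 6 | ∗ 6 | ∗ 6 | ∗ 6 |

**Theorem 2.1** *The 56 problems have the status shown in Table 2. The NP-complete ones remain so for every fixed rational $\lambda\in(0,1)$, with weights bounded in absolute value by a polynomial in $n$.*

All the problems are clearly in NP. An algorithm for $\mathbb Z$ also works for $\mathbb N$, and hardness for $\mathbb N$ implies hardness for $\mathbb Z$. We use two further observations.

*Scaling.* Multiplying $w_2$ by a positive number multiplies $z$ by that number. Let $\lambda=a/b$ with integers $0<a<b$, and put
$$g(T):=w_1(T)+z(T).$$
The function $bf$ for weights $(w_1,w_2)$ is the function $g$ for weights $(aw_1,(b-a)w_2)$. Conversely, $\frac{a(b-a)}{b}\,g$ for weights $(w_1,w_2)$ is $f$ for weights $((b-a)w_1,aw_2)$. We may therefore use $g$ in place of $f$ in both algorithms and reductions.

*Negation.* Changing the signs of $w_1$, $w_2$ and $t$ reverses $\Delta$ and exchanges minimum with maximum in the definition of $z$. Thus it exchanges ma with Ma, ml with Ml, mv with Mv, and mp with Mp, while it preserves Cum. It also turns an instance of Mrp with $w_2\ge0$ into an instance of mrp, because the term $v=\rho$ can then be dropped from the maximum.

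Our reductions start from two NP-complete problems [9].

INDEPENDENT SET

**Input:** a graph $H=(U,F)$ with $F\neq\emptyset$, and an integer $k\le|U|$.
**Output:** YES if $H$ has $k$ pairwise non-adjacent vertices; NO, otherwise.

HAMILTONIAN PATH BETWEEN TWO VERTICES (HP2)

**Input:** a connected graph $H$ and two distinct vertices $r,s$.
**Output:** YES if $H$ has a Hamiltonian path from $r$ to $s$; NO, otherwise.

## 3 Bottleneck functions

In this section we treat the objectives that are a minimum of a few linear functions. A *pattern* is a triple $(A,D,\ell)$, where $A,D\subseteq E$ and $\ell(T)$ is a constant plus a sum of edge weights over $T$. A tree *fits* the pattern if it contains $A$ and avoids $D$.

**Lemma 3.1** *Suppose that a list of patterns can be computed in polynomial time such that, for each spanning tree $T$, $z(T)$ is the least value $\ell(T)$ among the patterns that $T$ fits. Then $g$ can be minimized in polynomial time.*

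**Proof.** Exchanging two minima gives
$$\min_T g(T)=\min_{(A,D,\ell)}\ \min_{T\text{ fits }(A,D,\ell)}\bigl(w_1(T)+\ell(T)\bigr).$$
The inner problem is a minimum spanning tree problem with $D$ deleted and $A$ imposed. The greedy algorithm solves it, or finds that no tree fits. □

**Theorem 3.1** *The 20 problems marked "∗ 3" in Table 2 are polynomial.*

**Proof.** Let $S$ be either $E$ or $\sigma(\rho)$, so that every spanning tree meets $S$. The following lists satisfy the hypothesis of Lemma 3.1, for arbitrary integer weights.

| $z(T)$ | One pattern for each | $A$ | $D$ | $\ell(T)$ |
|---|---|---|---|---|
| $\min_{e\in T\cap S}w_2(e)$ | $e\in S$ | $\{e\}$ | $\emptyset$ | $w_2(e)$ |
| $\max_{e\in T\cap S}w_2(e)$ | $e\in S$ | $\{e\}$ | $\{e'\in S:w_2(e')>w_2(e)\}$ | $w_2(e)$ |
| ml | $v\in V,\ e\in\sigma(v)$ | $\{e\}$ | $\sigma(v)\setminus\{e\}$ | $w_2(e)$ |
| mv | $v\in V$ | $\emptyset$ | $\emptyset$ | $w_2(T\cap\sigma(v))$ |

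This solves the four minimization problems. By negation, it also solves the maximization problems for the first two rows, for Ml and for Mv.

With $S=E$, the first two rows are ma and Ma. If $w_2\ge0$, a path weighs at least as much as its first edge. Hence mp and mrp coincide with the first row, for $S=E$ and $S=\sigma(\rho)$ respectively. □

## 4 Flows and paths

We now consider the minimization of Σrf, Mrp, Mp, mrf and mf. Given an instance $H=(U,F)$, $k$ of INDEPENDENT SET, put $m=|F|$ and $h=|U|+m+2$. The graph $G$ has vertex set
$$V:=\{\rho,\alpha\}\cup U\cup F\cup L,$$
where $L$ consists of $h^2$ new vertices, so that $n=h+h^2$. Its edges join

- $\rho$ to $\alpha$ and to every vertex of $U\cup L$;
- $\alpha$ to every vertex of $U$;
- each $x\in F$ to its two ends in $U$.

Root a spanning tree $T$ at $\rho$. The children of $\alpha$ form a subset of $U$. Let $i=i(T)$ be their number, and let $j=j(T)$ be the number of edges of $H$ with both ends among them. Three facts are immediate.

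**(a)** $H$ has an independent set of size at least $i-j$. Indeed, from the children of $\alpha$ delete one end of each of the $j$ edges.

**(b)** Each of these $j$ edges, as a vertex of $G$, is a grandchild of $\alpha$, because its parent is one of its two ends.

**(c)** Each independent set $I$ of $H$ gives a tree $T_I$ with $i=|I|$ and $j=0$. Attach $\alpha$, $L$ and $U\setminus I$ to $\rho$, attach $I$ to $\alpha$, and attach each $x\in F$ to an end outside $I$. In this tree the vertices of $I\cup F$ have depth 2, and the other non-root vertices have depth 1.

For each objective we choose $w_2$ and two constants as follows.

| Objective | $w_2$ | $B$ | $c$ |
|---|---|---|---|
| Σrf | $1$ on all edges | $n-1+m$ | 2 |
| Mrp | $2m$ on the edges to $L$, $m$ elsewhere | $2m$ | 1 |
| Mp | as for Mrp | $4m$ | 1 |
| mrf, mf | $1$ on $(\rho,\alpha)$, $n^2$ elsewhere | $1$ | 2 |

Put $\bar z=\lceil z/n\rceil$ for mf, and $\bar z=z$ for the other four objectives.

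**Lemma 4.1** *Every spanning tree $T$ of $G$ satisfies*
$$\bar z(T)\ \ge\ B+(c-1)\,i+j,$$
*and equality holds for each tree $T_I$.*

**Proof.** The value of Σrf is the sum of the depths. There are $n-1$ vertices of depth at least 1. The $i$ children of $\alpha$ and the $m$ vertices of $F$ have depth at least 2. By (b), at least $j$ vertices have depth at least 3. So the sum is at least $(n-1)+(i+m)+j$, with equality for $T_I$ by (c).

For Mrp and Mp, take a deepest vertex $x\in F$. Its weighted distance from $\rho$ is at least $2m$. If $j>0$, then by (b) this distance is at least $3m\ge2m+j$. The path from $x$ to a vertex of $L$ is longer by $2m$. This proves both bounds. In $T_I$ all vertices are within distance $2m$ of $\rho$, hence within $4m$ of each other, which gives equality.

For mrf and mf, each edge other than $(\rho,\alpha)$ gives a term of at least $n^2$. If $(\rho,\alpha)\notin T$, then $\bar z\ge n\ge1+i+j$. Otherwise let $d$ be the number of vertices in the subtree of $\alpha$. By (b) we have $1+i+j\le d\le h$, and $d=1+i$ for $T_I$. The edge $(\rho,\alpha)$ attains the minimum, so $z=d$ for mrf and $z=d(n-d)$ for mf. Since $d^2<n$, we have $\lceil d(n-d)/n\rceil=d$. In both cases $\bar z=d$. □

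**Theorem 4.1** *Problem $\langle z,\le,\mathbb N\rangle$ is NP-complete for $z\in\{\Sigma\mathrm{rf},\mathrm{Mrp},\mathrm{Mp},\mathrm{mrf},\mathrm{mf}\}$.*

**Proof.** Set $w_1=0$ on $\sigma(\alpha)$ and $w_1=c$ elsewhere, and let $t:=c(n-2)+B-k$. Vertex $\alpha$ has degree $i+1$ in $T$, so $w_1(T)=c(n-2-i)$. Lemma 4.1 gives
$$w_1(T)+\bar z(T)\ \ge\ t+k-(i-j),\tag{1}$$
with equality for each $T_I$.

If some tree has $w_1(T)+\bar z(T)\le t$, then $i-j\ge k$, and (a) supplies an independent set of size $k$. Conversely, an independent set $I$ of size $k$ gives a tree $T_I$ of value $t$.

This settles the four objectives with $\bar z=z$. For mf, multiply $w_1$ and $t$ by $n$. Since $w_1(T)$ and $t$ are integers, $nw_1(T)+z(T)\le nt$ is equivalent to $w_1(T)+\lceil z(T)/n\rceil\le t$. □

Passing to $\mathbb Z$, and applying negation to Mp and Mrp, we obtain the following.

**Corollary 4.1** *The 12 problems marked "! 4" in Table 2 are NP-complete.*

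## 5 Leaves, valence and Hamiltonian paths

In the remaining hard cases the linear term is not needed, because a bound on $z$ alone forces the tree to be a path.

**Theorem 5.1** *Problem $\langle z,\ge,\mathbb N\rangle$ is NP-complete for $z\in\{\mathrm{ml},\mathrm{mv},\mathrm{mrf},\mathrm{mf},\mathrm{Mp},\mathrm{Mrp},\Sigma\mathrm{rf}\}$, and so is $\langle z,\le,\mathbb N\rangle$ for $z\in\{\mathrm{Ml},\mathrm{Mv}\}$.*

**Proof.** Given an instance $H,r,s$ of HP2, obtain $G$ by adding two vertices $\rho,\nu$ and the two *new* edges $(\rho,r)$ and $(\nu,s)$. Then $n\ge4$, and both $\rho$ and $\nu$ are leaves of every spanning tree. A spanning tree is either a path from $\rho$ to $\nu$, or it has a third leaf, whose edge is *old*, that is, belongs to $H$. A tree of the first kind exists exactly when the answer to HP2 is YES.

Set $w_1=0$. It suffices to show that each condition below holds if and only if $T$ is a path.

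| | $w_2$ on new edges | $w_2$ on old edges | Conditions |
|---|---|---|---|
| (i) | 2 | 1 | $\mathrm{ml}\ge2$; $\ \mathrm{mv}\ge2$; $\ \mathrm{mrf}\ge2$; $\ \mathrm{mf}\ge n$ |
| (ii) | 0 | 1 | $\mathrm{Ml}\le0$ |
| (iii) | 1 | 1 | $\mathrm{Mv}\le2$; $\ \mathrm{Mp}\ge n-1$; $\ \mathrm{Mrp}\ge n-1$; $\ \Sigma\mathrm{rf}\ge\binom n2$ |

(i) A third leaf has valence 1, and its edge has weight 1, rooted flow 1 and flow $n-1$. So all four conditions fail. On a path, both leaf edges have weight 2 and all valences are at least 2. Each old edge of the path has at least two vertices on either side, hence rooted flow at least 2 and flow at least $2(n-2)\ge n$. The new edges have weight 2, rooted flow at least 1 and flow $n-1$. So all four conditions hold.

(ii) The condition says that no leaf edge is old.

(iii) The first three conditions say that $T$ has maximum degree at most 2, contains a path with $n-1$ edges, or contains such a path starting at $\rho$. Each is equivalent to $T$ being a path. For the last, number the vertices $0,\dots,n-1$ by non-decreasing depth. Vertex $l$ has depth at most $l$, so the depths sum to at most $\binom n2$, with equality exactly when $T$ is a path starting at $\rho$. □

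Again we pass to $\mathbb Z$ and apply negation to Mp and Mrp.

**Corollary 5.1** *The 20 problems marked "! 5" in Table 2 are NP-complete.*

## 6 Cumulative function

We follow [6, Section 6] and use the weighted matroid intersection theorem [7, 11], in the following form. Given two matroids on the same finite set with polynomial-time independence tests, rational weights and an integer $d$, one can find in polynomial time a common independent set of cardinality $d$ and minimum weight, or decide that there is none.

**Theorem 6.1** *The four problems with objective* Cum *are polynomial.*

**Proof.** By negation it suffices to minimize $g$ with integer weights. Replace each edge $e$ with $q$ parallel copies $(e,1),\dots,(e,q)$, and give $(e,l)$ the weight $w_1(e)+p_l\,w_2(e)$. Consider the graphic matroid of this multigraph, and the partition matroid that allows at most one copy with each index $l$. Their common independent sets of cardinality $n-1$ are exactly the sets $\{(e,\phi(e)):e\in T\}$ for solutions $(T,\phi)$. The weight of such a set is the value of $g$ at that solution. □

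Theorems 3.1 and 6.1 and Corollaries 4.1 and 5.1 cover all 56 entries of Table 2. The weights in both reductions are polynomially bounded, and they remain so after scaling for a fixed $\lambda$. This proves Theorem 2.1.

## Appendix

The cumulative function alone is optimized by a greedy algorithm [8], so one may ask whether Section 6 uses too strong a tool. We show that the combined problem already contains the weighted intersection of a graphic and a partition matroid. This observation is not needed for Theorem 2.1.

Let each edge of $G$ have a colour $\gamma(e)\in\{1,\dots,n-1\}$ and a cost $\kappa(e)\in\mathbb N$. Call a spanning tree *rainbow* if it has one edge of each colour.

**Theorem A.1** *Deciding whether $G$ has a rainbow tree of cost at most $t$ reduces to $\langle\mathrm{Cum},\le,\mathbb Z\rangle$ on the same graph.*

**Proof.** Take a positive integer $M>t$, and set
$$q=n-1,\qquad p_l=l,\qquad w_1=\kappa+M\gamma^2,\qquad w_2=-2M\gamma.$$
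Since $\phi$ is now a bijection, every solution satisfies
$$g(T,\phi)+M\sum_{l=1}^{n-1}l^2=\kappa(T)+M\sum_{e\in T}\bigl(\gamma(e)-\phi(e)\bigr)^2.$$
The right-hand side is at most $t$ exactly when $\phi=\gamma$ on $T$ and $\kappa(T)\le t$. Such a $\phi$ exists exactly when $T$ is a rainbow tree of cost at most $t$. □
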